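\documentclass[twocolumn,a4paper]{autart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\begin{frontmatter}

\title{A sharp $\sqrt2$ barrier for dimension-free two-disk synthesis, and an unbounded one for coherent passive equalizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Coherent equalization, two-disk problem, Riccati equations, linear quantum systems, lower bounds
\end{keyword}

\begin{abstract}
Designing a passive equalizer for a linear quantum channel is a two-disk $H_\infty$ problem of disturbance feedforward type. By stacking the two constraints, one Riccati equation solves such a problem within any factor above $\sqrt2$. We prove that $\sqrt2$ is optimal among methods which use a dimension-independent number of matrix additions, multiplications, adjoints, exact pseudoinversions and yes/no tests on the data. For uniformly bounded and uniformly stable data made of $\nu\times\nu$ blocks, every smaller factor takes at least $\frac12\log_2\nu-O(1)$ such steps in the worst case. Exact Riccati solvers cannot remove this barrier unless their number or the condition number of the computation grows with $\nu$. For coherent equalization the barrier is unbounded. On suitable channels with $d$ widely separated signal intensities, these methods miss the optimal error by a factor of almost $d$. With a single intensity they can miss it by almost $4/3$. The step count is nearly sharp, since $O(\log\nu\log\log\nu)$ steps reach any fixed accuracy in both problems.
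\end{abstract}

\end{frontmatter}

\section{Introduction}

A signal carried by a quantum optical field is distorted by the system through which it travels, and is mixed with thermal noise. A coherent equalizer is a second quantum system, placed at the receiver, whose output should reproduce the transmitted field. Ugrinovskii and James \cite{UJ1} formulated the design of a passive equalizer as the minimization of the peak of the error power spectrum density. This peak depends on one block $H_{11}$ of the equalizer transfer function. Physical realizability amounts to the requirement that $H_{11}$ be a stable contraction.

Without the norm constraint, one has a classical $H_\infty$ filtering problem. Its solution is a formula, made of a Riccati equation and a few matrix operations, and the formula is the same for any number of modes. Reference \cite{UJ2} gives a condition, satisfied in strong noise, under which the constraint is inactive. Ugrinovskii and Xiao \cite{UX} recognized the general case as a two-disk problem. They derived a sufficient condition for its solvability from a Riccati equation and linear matrix inequalities (LMIs). They left open how to close the gap to the optimum, and how to handle many modes efficiently. A Riccati formula for two disks, even one accurate only to a given tolerance, would settle both questions.

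The corresponding question in classical control is much older. The textbook approach stacks the two transfer functions into one and accepts the loss of a factor $\sqrt2$; e.g., see \cite{DFT}. Better designs are computed by convex programming \cite{NB,ZO,Sch}. Megretski \cite{Meg} proved that a related structured $H_\infty$ problem can have an irrational optimizer. Examples of that kind concern the exact optimum. They do not exclude that, say, ten rounds of reweighting and solving a Riccati equation always come within one percent of it.

In this paper we show that no such scheme exists if its conditioning is independent of the dimension. We consider uniformly bounded and uniformly stable data made of a fixed number of $\nu\times\nu$ blocks. A design method may combine blocks by exact matrix arithmetic, including pseudoinversion with no restriction on conditioning. It may also branch on arbitrary yes/no questions about the data. The main results are as follows.
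\begin{enumerate}
\item A bounded number of steps solves the two-disk problem of \cite{UX} within any factor above $\sqrt2$. Every factor below $\sqrt2$ needs $\frac12\log_2\nu-O(1)$ steps in the worst case (Theorem~\ref{th1}).
\item For passive equalizers, the same lower bound applies to \emph{every} constant factor, provided the channel may have enough widely separated signal intensities. With one intensity it applies to factors below $4/3$ (Theorem~\ref{th2}).
\item In both problems, $O(\log\nu\log\log\nu)$ steps reach any fixed accuracy (Theorem~\ref{th3}).
\end{enumerate}
The lower bounds extend to methods with exact Riccati solvers. Such a method, with $T$ steps and condition number $\chi$, must satisfy $T\log(\chi T)\ge c\log\nu$. General LMI solvers work with individual matrix entries and lie outside our model, and so does the LMI stage of the algorithm in \cite{UX}.

The proofs draw on ideas from operator algebras. Riccati equations can be solved within the $C^*$-algebra generated by their coefficients \cite{Bun}, whereas some LMIs cannot \cite{Haa,FKP}; see also \cite{HM}. We use the decomposition of free group generators from \cite{HP} and the compression device of Choi \cite{Choi}. The logarithmic bound has an analogue for distributed linear programming \cite{KMW}, where a finite tree and a graph with no short cycles cannot be told apart locally. Two further steps are needed here. We show that just two frequency domain constraints can express this obstruction, with no loss in the constant. We also show that the obstruction survives exact inversion of arbitrarily ill-conditioned matrices.

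Section~\ref{sec2} states the problems and defines the design methods. Section~\ref{sec3} treats the two-disk problem, and Section~\ref{sec4} treats coherent equalizers. Section~\ref{sec5} gives an explicit network on which the obstruction constrains the hardware, whichever design method is used. Section~\ref{sec6} concludes the paper.

\section{Preliminaries}\label{sec2}

\subsection{Coherent equalization}

A passive channel has a stable rational paraunitary transfer function $G$. Its received field is $y=G_{11}u+G_{12}w$. The signal $u$ and the environment $w$ are thermal fields with intensity matrices $\Sigma_u,\Sigma_w\ge0$. A passive equalizer is another stable paraunitary system, driven by $y$ and by vacuum. Let $H_{11}$ be its transfer function from $y$ to the estimate of $u$, and let $Z=H_{11}G_{11}$. By \cite[eq.~(20)]{UJ1}, the error power spectrum density on the imaginary axis is
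\begin{align}
P_e={}&(Z-I)\Sigma_u^T(Z-I)^\dagger+H_{11}\mathcal N\mathcal N^\dagger H_{11}^\dagger\nonumber\\
&+(2I-Z-Z^\dagger),\label{Pe}
\end{align}
where $\mathcal N\mathcal N^\dagger=G_{12}\Sigma_w^TG_{12}^\dagger$. All three terms are nonnegative when $H_{11}$ is a contraction. We can also write $P_e=[H_{11}\ I]\Phi[H_{11}\ I]^\dagger$, where the $(1,1)$ block of $\Phi$ is nonnegative.

Every equalizer has $\|H_{11}\|_\infty\le1$. Conversely, every stable rational $H_{11}$ with $\|H_{11}\|_\infty<1$ extends to an equalizer \cite[Theorem~1]{UJ2}. By continuity, the optimal error is
\[
\gamma_\circ^2=\inf_{\|H_{11}\|_\infty\le1}\mathcal E(H_{11}),\quad
\mathcal E(H_{11})=\sup_\omega\|P_e(i\omega)\|,
\]
with the infimum over stable rational functions.

\subsection{The two-disk problem}

Given stable rational $\Upsilon_1,\Upsilon_2$, define
\begin{equation}\label{beta}
\beta(K)=\max\{\|\Upsilon_2+K\Upsilon_1\|_\infty,\ \|K\|_\infty\},
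\end{equation}
and let $\beta_\circ$ be its infimum over stable rational $K$. The condition $\beta(K)<1$ is, up to scaling and transposition, the auxiliary two-disk problem of \cite{UX}. Here we allow arbitrary $\Upsilon_1,\Upsilon_2$.

We use the variable $z=(s-1)/(s+1)$, which is the transfer function of one optical cavity. It maps the right half-plane onto the unit disk. Taylor coefficients are taken at $z=0$, and $\int$ denotes the mean over $|z|=1$. A \emph{state} is a functional $\phi(X)=\tr(\Omega X)$ with $\Omega\ge0$ and $\tr\Omega=1$.

\subsection{Design methods}

The data of a problem are the state space matrices $(A,B,C,D)$ of $\col(\Upsilon_1,\Upsilon_2)$, or those of $G$ together with $\Sigma_u,\Sigma_w$.

\begin{definition}
A problem of size $\nu$ is \emph{$\kappa$-bounded} if each data matrix has norm at most $\kappa$ and is an array of at most $\kappa\times\kappa$ blocks of size $\nu\times\nu$, compatible with the partition of the signals, and if $\|e^{At}\|\le\kappa e^{-t/\kappa}$ for $t\ge0$.
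\end{definition}

\begin{definition}\label{method}
A \emph{method} assigns a program to each $\nu$. The program starts from $I_\nu$ and the blocks of the data. In one step it either
\begin{itemize}
\item[(a)] forms $X+Y$, $XY$, $X^\dagger$, $cX$ or the Moore--Penrose inverse $X^+$ from blocks already available, or
\item[(b)] branches on an arbitrary yes/no question about the data.
\end{itemize}
The scalars $c$ are part of the program, and may depend on $\nu$ and on the branch. The \emph{length} $T$ is the largest number of steps along a branch. The method \emph{returns} $K$ if it outputs the blocks of a stable realization of $K$. The number of these blocks is bounded independently of $\nu$.
\end{definition}

Step (b) covers bisection, norm comparisons and stopping rules. Products and inverses of arrays with a bounded number of blocks take $O(1)$ steps; for inverses, apply block elimination to $M^\dagger M$. Hence any fixed number of Taylor coefficients of a returned $K$ take $O(1)$ further steps. Our lower bounds use only these coefficients. Constants in $O(\cdot)$ never depend on $\nu$.

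Riccati equations, Lyapunov equations, square roots and spectral projections all reduce to the matrix sign function and arithmetic \cite{Hig}. This motivates the next definition.

\begin{definition}
A \emph{Riccati method} works with arrays having a bounded number of blocks. It performs the steps of Definition~\ref{method}, inverting only nonsingular arrays, and may also compute $\sign M$ exactly in one step. Its \emph{condition number} $\chi\ge2$ is a common bound, over the problems considered, on all scalars and all norms of matrices that occur, on $\sup_\omega\|(i\omega I-M)^{-1}\|$ for each argument $M$ of the sign function, and on $\|(I-A_K)^{-1}\|$ for the returned state matrix $A_K$.
\end{definition}

\begin{lemma}\label{lem1}
For any fixed $\delta>0$, the outputs of a Riccati method can be computed within $\delta$ in norm by a method of length $O(T\log(\chi T))$.
\end{lemma}
\begin{pf}
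Follow the same branches, and replace each sign function by $l$ Newton iterations $M\mapsto(M+M^{-1})/2$. Let $\Gamma$ be the boundary of the set $|\operatorname{Re}\lambda|\ge1/(2\chi)$, $|\lambda|\le2\chi$. If $M$ is perturbed by $\Delta$ with $\|\Delta\|\le1/(4\chi)$, then its spectrum stays inside $\Gamma$ and its resolvent on $\Gamma$ is at most $4\chi$.

On the right component of $\Gamma$ we have
\[
|(\lambda-1)/(\lambda+1)|^2\le1-2/(9\chi^3),
\]
and each iteration squares this Cayley transform. The left component is symmetric. By the Cauchy integral formula, the iteration started at $M+\Delta$ differs from $\sign M$ by at most
\[
C\chi^3\|\Delta\|+C\chi^5\exp(-2^l/(9\chi^3)).
\]
Every other step amplifies small errors by at most $C\chi^2$. The total amplification is at most $(C\chi)^{3T}$, so $l=O(\log(\chi T))$ suffices. \hfill$\Box$
\end{pf}

\section{The limit of dimension-free two-disk synthesis}\label{sec3}

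\subsection{Balanced couplings}

Fix an integer $d\ge2$ and $\epsilon\in(0,1]$, and let $k=\lceil12d/\epsilon^2\rceil$. The indices $a,b$ run over $1,\dots,d$, and $j$ runs over $1,\dots,k$.

\begin{definition}
A \emph{coupling} is an array of contractions $W_{aj}$ on one Hilbert space. Let $W_j=\col(W_{1j},\dots,W_{dj})$. The coupling is \emph{balanced} if there exist $Y_j\ge I$ such that
\begin{equation}\label{bal}
W_jW_j^\dagger\le I_d\otimes Y_j,\qquad \frac1k\sum_jY_j\le(1+\epsilon)I.
\end{equation}
A set of matrices is \emph{$\delta$-invariant} if there is one state $\phi$ such that
\begin{equation}\label{inv}
|\phi(W_{aj}^\dagger XW_{aj})-\phi(X)|\le\delta\quad\forall a,j
\end{equation}
for every $X$ in the set and for $X=I$.
\end{definition}

We will construct problems in which balance makes a good design possible, while invariance of its Taylor coefficients makes a design bad.

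\begin{lemma}\label{lem2}
Let $W_{aj}^\dagger=E_{aj}+R_{aj}$. Suppose that, for each $j$, the $E_{aj}$ are contractions with mutually orthogonal ranges. Suppose also that $R_{aj}^\dagger R_{aj}\le Z_j$ and $\sum_jZ_j\le2I$. Then the coupling is balanced.
\end{lemma}
\begin{pf}
Let $Y_j=(1+\epsilon/2)I+(1+2/\epsilon)dZ_j$. For any vectors $\xi_a$,
\begin{align*}
\Big\|\sum_aW_{aj}^\dagger\xi_a\Big\|^2\le{}&(1+\epsilon/2)\sum_a\|\xi_a\|^2\\
&+(1+2/\epsilon)d\sum_a\|R_{aj}\xi_a\|^2,
\end{align*}
which gives the first inequality in \eqref{bal}. The second follows from $k\ge12d/\epsilon^2$. \hfill$\Box$
\end{pf}

The next lemma is the source of both lower bounds. Its inputs include square roots which will later describe loss ports.

\begin{lemma}\label{lem3}
Fix $\delta>0$. Consider a method whose inputs are the $\nu\times\nu$ matrices
\begin{equation}\label{inputs}
W_{aj},\quad(I-W_{aj}^\dagger W_{aj})^{1/2},\quad(I-W_{aj}W_{aj}^\dagger)^{1/2}.
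\end{equation}
Suppose that, for every balanced coupling, it outputs at most $m_0$ matrices, of norm at most $2$, which do not form a $\delta$-invariant set. Here $m_0$ is fixed. Then
\begin{equation}\label{LB1}
T\ge\tfrac12\log_2\nu-O(1).
\end{equation}
For a Riccati method with the same property, there is $c>0$ such that, for all large $\nu$,
\begin{equation}\label{LB2}
T\log(\chi T)\ge c\log\nu.
\end{equation}
\end{lemma}
\begin{pf}
We prove \eqref{LB1} assuming only that the outputs have norm less than $3$. Then \eqref{LB2} follows by applying Lemma~\ref{lem1} with accuracy $\min\{\delta/4,1/2\}$, since the resulting outputs are not $\delta/2$-invariant.

\emph{An infinite model.} Let $\mathcal M$ be the von Neumann algebra of the free group with generators $g_{aj}$, and let $\tau$ be its trace. We regard $\mathcal M$ as a subspace of the $\ell^2$ space of the group, on which it acts by left multiplication. The following facts are classical; see \cite[Ch.~8]{Luck}. The closed densely defined operators affiliated with $\mathcal M$ form a $*$-algebra $\widetilde{\mathcal M}$, in which every element has a Moore--Penrose inverse. For any finite set $\mathcal G\subset\widetilde{\mathcal M}$ there are projections $e\in\mathcal M$, with $\tau(1-e)$ arbitrarily small, such that $\mathcal Ge\subset\mathcal M$.

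Let $Q_j$ project onto the reduced words whose first letter is one of $g_{1j},\dots,g_{dj}$. These projections are mutually orthogonal. The range of $g_{aj}^{-1}(1-Q_j)$ is spanned by words starting with $g_{aj}^{-1}$. Thus Lemma~\ref{lem2}, with $R_{aj}=g_{aj}^{-1}Q_j$ and $Z_j=Q_j$, shows that $(g_{aj})$ is balanced.

For a finite-dimensional subspace $\mathcal K\subset\mathcal M$ with orthogonal projection $P$, put $W_{aj}=Pg_{aj}|_{\mathcal K}$. This coupling is balanced too, with the matrices $PY_j|_{\mathcal K}$. It remains to choose $\mathcal K$.

\emph{Exact agreement on selected vectors.} Fix a branch of the program. Each expression computed along it has a matrix value $X$ on $\mathcal K$. It also has a value $x\in\widetilde{\mathcal M}$, obtained by substituting $g_{aj},0,0$ for the inputs \eqref{inputs}. We construct a finite set $\mathcal F_x\subset\widetilde{\mathcal M}$, containing $1$ and depending only on the expression, such that
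\begin{equation}\label{wit}
\mathcal F_x\xi\subset\mathcal K\quad\Longrightarrow\quad X\xi=x\xi
\end{equation}
for all $\mathcal K$ and $\xi$. We do this simultaneously for each expression and its adjoint.

For $I$, take $\{1\}$. For $W_{aj}$ and the first square root in \eqref{inputs}, take $\{1,g_{aj}\}$. Indeed, $\xi,g_{aj}\xi\in\mathcal K$ implies $\|W_{aj}\xi\|=\|\xi\|$, so the square root annihilates $\xi$. For $W_{aj}^\dagger$ and the second square root, take $\{1,g_{aj}^{-1}\}$. Scalar multiples need no change. For sums take unions, and for a product $xy$ take $\mathcal F_y\cup\mathcal F_xy$. For $x^+$ take
\[
\{1\}\cup\mathcal F_xx^+\cup\mathcal F_{x^\dagger}(xx^+-1)\cup\mathcal F_{x^\dagger}(x^+)^\dagger x^+.
\]
To verify this last case, let $\eta=x^+\xi$. The last three sets give, in turn,
\[
X\eta=x\eta,\quad X^\dagger(X\eta-\xi)=0,\quad X^\dagger\big((x^+)^\dagger\eta\big)=\eta.
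\]
Thus $\eta$ solves the normal equations and lies in the range of $X^\dagger$. That is, $\eta=X^+\xi$. The adjoint is handled by $(x^+)^\dagger=(x^\dagger)^+$. After $t$ arithmetic steps, each set has at most $2\cdot4^t$ elements.

\emph{Choice of the subspace.} For each output $x$ of each branch, let $p_x$ be the spectral projection of $|x|$ for $[3,\infty)$. Let $\mathcal G$ be the union, over these outputs, of the sets
\[
\mathcal F_x,\qquad\mathcal F_xp_x,\qquad\mathcal F_xg_{aj}\quad(\text{all }a,j).
\]
A branch with $n$ tests has at most $T-n$ arithmetic steps, and the sum of $2^{-n}$ over the branches is at most $1$. Hence $|\mathcal G|\le2m_0(dk+2)4^T$.

Suppose that $\nu$ is at least this number. Choose $e$ with $\mathcal Ge\subset\mathcal M$, such that $6\tau(1-e)\le\delta\tau(e)$ and $\tau(1-e)<\tau(p_x)$ for all nonzero $p_x$. Let $\mathcal K\subset\mathcal M$ be any $\nu$-dimensional space containing $\mathcal Ge$. Consider the branch which the program takes on the resulting coupling.

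If $p_x\ne0$ for one of its outputs, then $p_xe\ne0$, and \eqref{wit} gives
\[
\|Xp_xe\|_2=\|xp_xe\|_2\ge3\|p_xe\|_2.
\]
This contradicts $\|X\|<3$. So all its outputs satisfy $\|x\|\le3$. Let $\phi$ be the state of the unit vector $e/\|e\|_2$. By \eqref{wit},
\begin{align*}
\phi(X)&=\tau(xe)/\tau(e),\\
\phi(W_{aj}^\dagger XW_{aj})&=\tau(g_{aj}^{-1}xg_{aj}e)/\tau(e).
\end{align*}
Both numerators are within $3\tau(1-e)$ of $\tau(x)$. The same formulas hold for $X=I$. Therefore the outputs are $\delta$-invariant, a contradiction. It follows that $\nu<2m_0(dk+2)4^T$. \hfill$\Box$
\end{pf}

\subsection{From couplings to transfer functions}

Divide the unit circle into $k$ equal arcs. By the Fej\'er--Riesz theorem, the Fej\'er mean of degree $m-1$ of the indicator of the $j$th arc equals $|\theta_j|^2$ for a polynomial $\theta_j$. These means converge to the indicators almost everywhere. We can therefore fix $m$ so that
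\begin{equation}\label{bank}
\sum_j|\theta_j|^2=1,\quad\int|\theta_j|^2=\frac1k,\quad\sum_j\int|\theta_j|\le1+\epsilon.
\end{equation}
Given functions $D_a(z)$, each equal to plus or minus a power of $z$, define the $d\times k$ block matrix
\begin{equation}\label{M}
M(z)=\big[D_a(z)\theta_j(z)W_{aj}\big]_{a,j}.
\end{equation}

\begin{lemma}\label{lem4}
(a) For a balanced coupling of finite size, there is a stable rational $L$ with $\|L\|_\infty<3$ such that $S_0=I_d\otimes(I+zL)$ satisfies $\|S_0M\|_\infty^2\le1+\epsilon$ for all choices of the $D_a$.

(b) Let $S\in H_\infty$ have $d\times d$ blocks, let $\phi$ be a state, and put
\[
J_{ab}=\int D_a^*D_b\sum_j|\theta_j|^2\phi(W_{aj}^\dagger S_{ab}W_{bj}).
\]
Then $|J_{ab}|\le\|S_{ab}\|_\infty$ and
\begin{equation}\label{dual}
\Big|\sum_{a,b}J_{ab}\Big|\le(1+\epsilon)\sqrt d\,\|SM\|_\infty.
\end{equation}
If the first $m$ Taylor coefficients of $S_{aa}$ satisfy \eqref{inv} with $\delta'$ in place of $\delta$, then
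\begin{equation}\label{diagJ}
|J_{aa}-\phi(S_{aa}(0))|\le m\delta'.
\end{equation}
\end{lemma}
\begin{pf}
(a) Let $Y=\sum_j|\theta_j|^2Y_j\ge I$. By \eqref{bal}, $MM^\dagger\le I_d\otimes Y$. Spectral factorization gives $Y=\Gamma\Gamma^\dagger$, where the matrix polynomial $\Gamma$ is invertible in the closed disk. Define $L$ by $I+zL=\Gamma(0)\Gamma^{-1}$. Then
\[
(I+zL)Y(I+zL)^\dagger=\Gamma(0)\Gamma(0)^\dagger\le\int Y\le(1+\epsilon)I.
\]
This proves the bound on $S_0M$. Since $Y\ge I$, it also gives $\|L\|_\infty\le1+\sqrt2$.

(b) The first bound follows from \eqref{bank}. The $j$th block column $M_j$ of $M$ has norm at most $\sqrt d\,|\theta_j|$, and
\[
\sum_{a,b}J_{ab}=\sum_j\int\phi(M_j^\dagger SM_j).
\]
This gives \eqref{dual}. Finally, the Fourier coefficients of $|\theta_j|^2$ have modulus at most $1/k$ and vanish at indices of modulus $m$ or more. Hence replacing $W_{aj}^\dagger S_{aa}W_{aj}$ by $S_{aa}$ changes $J_{aa}$ by at most $m\delta'$. The result of this replacement is $\int\phi(S_{aa})=\phi(S_{aa}(0))$. \hfill$\Box$
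\end{pf}

\begin{proposition}\label{pro1}
Let $d=2$ and $\rho<\sqrt2$. There exist $\epsilon,\delta>0$ and polynomials $\Upsilon_1(z),\Upsilon_2(z)$, whose coefficient blocks are fixed linear combinations of $I$ and the $W_{aj}$, with the following properties.
\begin{itemize}
\item[(a)] If the coupling is balanced, then $\beta_\circ\le1$.
\item[(b)] If the blocks of the first $m$ Taylor coefficients of $K\in H_\infty$ are $\delta$-invariant, then $\beta(K)>\rho$.
\end{itemize}
\end{proposition}
\begin{pf}
Let $M_\pm$ be given by \eqref{M} with $D_1=1$ and $D_2=\pm1$. For $t\ge1$, let $\lambda=(1+\epsilon+9/t^2)^{-1/2}$. Partition $K=[K'\ K'']$ and define $\Upsilon_1,\Upsilon_2$ by
\begin{gather*}
\Upsilon_2+K\Upsilon_1=\big[SM_+\quad t(K'-SM_-)\big],\\
S=\lambda I+tzK''.
\end{gather*}
For (a), take $K'=\lambda S_0M_-$ and $K''=(\lambda/t)I_2\otimes L$. Then $S=\lambda S_0$, and Lemma~\ref{lem4}(a) gives $\beta(K)\le1$.

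For (b), observe that
\[
\|SM_+\|_\infty\le\beta(K),\quad\|SM_-\|_\infty\le(1+1/t)\beta(K).
\]
Add the sums $\sum_{a,b}J_{ab}$ for $M_+$ and for $M_-$. The terms with $a\ne b$ cancel. We have $S_{aa}(0)=\lambda I$, and \eqref{diagJ} holds with $\delta'=t\delta$. Hence \eqref{dual} gives
\[
4(\lambda-mt\delta)\le\sqrt2(1+\epsilon)(2+1/t)\beta(K).
\]
Choose $\epsilon$ small, then $t$ large, and then $\delta$ small. \hfill$\Box$
\end{pf}

\subsection{The threshold}

We say that a method \emph{achieves the factor} $\rho$ if it returns $K$ with $\beta(K)\le\rho$ for every $\kappa$-bounded two-disk problem with $\beta_\circ\le1$.

\begin{theorem}\label{th1}
(i) For every $\rho>\sqrt2$ and every $\kappa$, the factor $\rho$ is achieved by a method of bounded length. It is also achieved by a Riccati method of bounded length and bounded condition number.

(ii) For every $\rho<\sqrt2$ there exists $\kappa$ such that every method achieving the factor $\rho$ satisfies \eqref{LB1}, and every Riccati method achieving it satisfies \eqref{LB2}.
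\end{theorem}
\begin{pf}
(ii) Realize the polynomials of Proposition~\ref{pro1} using chains of cavities. The resulting problems are $\kappa$-bounded with $\kappa$ independent of $\nu$ and of the coupling, and their data take $O(1)$ steps to form. On a balanced coupling the method returns $K$ with $\beta(K)\le\rho$. The blocks of its first $m$ Taylor coefficients then have norm at most $2$ and are not $\delta$-invariant. Lemma~\ref{lem3} applies.

(i) We check that the standard stacked design is uniformly well conditioned. Fix $\sqrt2<\gamma<\rho$. After transposition, the stacked function $[\Upsilon_2+K\Upsilon_1\ \ K]$ is the closed loop of a system
\[
\dot x=Ax+B\mathbf v,\quad\zeta=Cx+D\mathbf v,\quad\mathbf v=\col(\varpi,v),
\]
where $\varpi$ is a measured disturbance and the control $v$ is a component of $\zeta$. Its optimal gain is at most $\sqrt2$. Let
\[
J=\|\zeta\|_2^2-\gamma^2\|\varpi\|_2^2,\quad R=D^\dagger D-\diag(\gamma^2I,0).
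\]
Full information $H_\infty$ theory \cite{ZDG,IOW} provides the stabilizing solution $X\ge0$ of the associated Riccati equation. With $F=-R^{-1}(B^\dagger X+D^\dagger C)$, the matrix $A_c=A+BF$ is Hurwitz, and for $\mathbf v\in L_2$,
\begin{equation}\label{square}
J=x_0^\dagger Xx_0+\int_0^\infty(\mathbf v-Fx)^\dagger R(\mathbf v-Fx)\,dt.
\end{equation}
The central control law minimizes the integrand over $v$. It is stabilizing and ensures $J\le x_0^\dagger Xx_0$. Since $x$ can be reconstructed from $\varpi$, it defines a stable $K$ with $\beta(K)\le\gamma$.

All bounds below depend only on $\kappa$ and $\gamma$. The quadratic part of $J$ is given by a bounded operator on $L_2$. Its $v$ block is at least $I$, and the Schur complement of this block is at most $(2-\gamma^2)I$. So the operator has a bounded inverse. The same argument at $s=\infty$ bounds $R^{-1}$. By \eqref{square}, $\mathbf v=Fx$ is the stationary point of $J$, and $x_0^\dagger Xx_0$ is the stationary value. Hence $X$ is bounded and $\int_0^\infty\|e^{A_ct}x_0\|^2dt=O(\|x_0\|^2)$. As $A_c$ is bounded, a Lyapunov argument gives its uniform exponential stability. Under the central law with $\varpi=0$ we have $\|v\|_2^2\le x_0^\dagger Xx_0$. The same argument thus applies to the state matrix of $K$.

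The Hamiltonian matrix $\mathcal H$ of the Riccati equation is similar, through $\left[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right]$, to a bounded block triangular matrix with diagonal blocks $A_c$ and $-A_c^\dagger$. Its resolvent is therefore bounded on the imaginary axis. Write $(I-\sign\mathcal H)/2=\col(\Pi_1,\Pi_2)$. Then $\Pi_1\col(I,X)=I$, so $(\Pi_1\Pi_1^\dagger)^{-1}$ is bounded, and
\[
X=\Pi_2\Pi_1^\dagger(\Pi_1\Pi_1^\dagger)^{-1}.
\]
This is a Riccati method with bounded $T$ and $\chi$. Lemma~\ref{lem1} approximates its output in a bounded number of ordinary steps. Uniform stability and $\gamma<\rho$ absorb the error. \hfill$\Box$
\end{pf}

\begin{rem}
By \eqref{LB2}, a Riccati method of bounded length which beats $\sqrt2$ must have a condition number growing at least like a power of $\nu$. We do not exclude methods which use exact sign functions with such poor conditioning. The bound \eqref{LB1}, for arithmetic alone, has no conditioning hypothesis.
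\end{rem}

\section{Synthesis of coherent equalizers}\label{sec4}

\subsection{A lower bound for every constant factor}

In \eqref{beta}, both constraints may be relaxed. For an equalizer, the bound $\|H_{11}\|_\infty\le1$ must hold exactly. This leads to a larger barrier. We first show that the required noise spectra occur in passive channels.

\begin{lemma}\label{lem5}
Let $\eta\in(0,1)$. Let $\mathcal N(z)$ be a polynomial whose coefficient blocks are fixed linear combinations of $I$ and the $W_{aj}$. There is a passive channel with
\[
G_{11}=\eta\col(I,0),\quad G_{12}\Sigma_w^TG_{12}^\dagger=\mathcal N\mathcal N^\dagger,
\]
where $u$ has any prescribed number of blocks not exceeding the number of block rows of $\mathcal N$. Its realization takes $O(1)$ steps to form from \eqref{inputs}. For a fixed scalar matrix $\Sigma$ and $\Sigma_u=\Sigma\otimes I$, it is $\kappa$-bounded with $\kappa$ independent of $\nu$ and of the coupling.
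\end{lemma}
\begin{pf}
For a small fixed $\mu>0$ we can write
\[
\mu\mathcal N=(E\otimes I)\Delta(z)(F\otimes I).
\]
Here $E,F$ are fixed contractions, and $\Delta$ is block diagonal with entries of the form $z^lI$ or $z^lW_{aj}$. Each power of $z$ is a chain of cavities. Each contraction $V$ is a corner of the unitary matrix
\[
\begin{bmatrix}V&(I-VV^\dagger)^{1/2}\\(I-V^\dagger V)^{1/2}&-V^\dagger\end{bmatrix}.
\]
Cascade these elements, with separate vacuum inputs at the added ports. This gives a passive system having $\mu\mathcal N$ as a block. Drive that block with thermal light of intensity $1/(\mu^2(1-\eta^2))$. Combine its output with $\col(u,\text{vacuum})$ at beam splitters of transmittance $\eta^2$.

The state matrix is $-I$ plus a bounded, strictly block triangular matrix with a fixed number of blocks. This proves uniform stability. \hfill$\Box$
\end{pf}

We also need a simple consequence of passivity. If $[V\ V']$ is a contraction and $0<\eta\le1$, then
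\begin{equation}\label{slack}
V'V'^\dagger\le I-\eta^2VV^\dagger\le2\|\eta V-I\|\,I.
\end{equation}
Thus an output which reproduces one input accurately can draw very little from the others.

The next channel has $d$ signal bundles and $d$ reference bundles, the latter carrying delayed copies of the noise. The intensities are chosen so that, by \eqref{slack}, signal $a$ cannot use the references $b<a$. The references $b>a$ arrive too late to help it.

\begin{proposition}\label{pro2}
For every $d\ge2$ and $\epsilon'>0$, there exist $\epsilon,\delta>0$ and a channel as in Lemma~\ref{lem5}, with $d$ distinct signal intensities, which has the following properties.
\begin{itemize}
\item[(a)] If the coupling is balanced, then $\gamma_\circ^2\le1+\epsilon'$.
\item[(b)] If $H_{11}\in H_\infty$ is a contraction and the blocks of its first $m$ Taylor coefficients are $\delta$-invariant, then $\mathcal E(H_{11})\ge d-\epsilon'$.
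\end{itemize}
\end{proposition}
\begin{pf}
Take $D_a=z^{am}$ in \eqref{M}. For large $t$, let
\begin{gather*}
\mathcal N=\col(M,zBM),\quad B=\diag(t^aI),\\
\Sigma_u=\diag(t^{4a-2}I),\quad\eta=1-t^{-2d}.
\end{gather*}
Partition $H_{11}=[H'\ H'']$. Then $Z=\eta H'$ in \eqref{Pe}, and $H_{11}\mathcal N=SM$ with $S=H'+zH''B$.

(a) Let $h_a=(1+9t^{-2a})^{-1/2}$, and set
\[
H'=\diag(h_aI),\qquad H''=\diag(h_at^{-a}L).
\]
This $H_{11}$ is a strict contraction, and $S=\diag(h_aI)S_0$. Also, $1-\eta h_a\le6t^{-2a}$. By Lemma~\ref{lem4}(a), the three terms of \eqref{Pe} are bounded by $36/t^2$, $1+\epsilon$ and $12/t^2$.

(b) We may assume that $\mathcal E(H_{11})\le d$. The first term of \eqref{Pe} then gives
\[
\|\eta H'_{aa}-I\|_\infty\le\sqrt d\,t^{1-2a}.
\]
In particular, $S_{aa}(0)=H'_{aa}(0)=I+O(t^{-1})$. By \eqref{slack}, every other block in block row $a$ of $H_{11}$ has norm $O(t^{1/2-a})$. For $b<a$ we deduce that
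\[
|J_{ab}|\le\|H'_{ab}\|_\infty+t^b\|H''_{ab}\|_\infty=O(t^{-1/2}).
\]
For $b>a$, the function $z^{(b-a)m}|\theta_j|^2$ is a polynomial in $z$ which vanishes at the origin. Since $S$ is analytic, $J_{ab}=0$. For $b=a$, \eqref{diagJ} holds with $\delta'=(1+t^d)\delta$. Now \eqref{dual} yields
\[
d-O(t^{-1/2})-dm(1+t^d)\delta\le(1+\epsilon)\sqrt d\,\|SM\|_\infty.
\]
The implied constants depend only on $d$. Finally, $\mathcal E(H_{11})\ge\|SM\|_\infty^2$. Choose $\epsilon$ small, then $t$ large, and then $\delta$ small. \hfill$\Box$
\end{pf}

In this channel $\|M\|_\infty^2\le d$, so the unequalized error, with $H_{11}=[I\ 0]$, is at most $d+O(t^{-2})$. An equalizer as in (b) therefore achieves essentially nothing, although the error can be reduced to about $1$.

\begin{theorem}\label{th2}
For every $\rho>1$ there exist $\kappa$ and $\gamma$ with the following property. Suppose that a method returns a contraction $H_{11}$ with $\mathcal E(H_{11})\le\rho\gamma^2$ for every $\kappa$-bounded passive channel with $\gamma_\circ\le\gamma$. Then it satisfies \eqref{LB1}. A Riccati method with this guarantee satisfies \eqref{LB2}.

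It suffices to require the guarantee for channels in which $\Sigma_u$ has $\lfloor\rho\rfloor+1$ distinct eigenvalues. If $\rho<4/3$, it suffices to require it when $\Sigma_u$ is a multiple of the identity.
\end{theorem}
\begin{pf}
Let $d=\lfloor\rho\rfloor+1$. Choose $\epsilon'$ with $d-\epsilon'>\rho(1+\epsilon')$, and let $\gamma^2=1+\epsilon'$. On a balanced coupling, the method must return an equalizer which violates the conclusion of Proposition~\ref{pro2}(b). So its Taylor coefficients are not $\delta$-invariant, and Lemma~\ref{lem3} applies.

Now let $\rho<4/3$. Choose $g>0$ and $\rho'$ such that
\[
\tfrac32\rho<g^2<2,\qquad(\sqrt2g)^{1/2}<\rho'<\sqrt2,
\]
and note that $g<\rho'$. Take $\Upsilon_1,\Upsilon_2$ from Proposition~\ref{pro1} for $\rho'$, with a balanced coupling. For large $r$, apply Lemma~\ref{lem5} with
\[
\mathcal N=\col(\Upsilon_2,r\Upsilon_1),\quad\Sigma_u=2r^4I,\quad\eta=1-r^{-3}.
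\]
The proof of Proposition~\ref{pro1} gives $K$ with $\beta(K)\le1$. The contraction $H_{11}=h[I\ \ K/r]$, with $h=(1+r^{-2})^{-1/2}$, has $1-\eta h\le r^{-2}/2+r^{-3}$. By \eqref{Pe}, $\gamma_\circ^2\le3/2+O(1/r)$. So for large $r$ we may take $\gamma^2=g^2/\rho$.

Conversely, suppose that a contraction $H_{11}=[H'\ H'']$ has error at most $g^2$, and let $K=rH''$. Then $\|\eta H'-I\|_\infty\le g/(\sqrt2r^2)$. From \eqref{slack} and \eqref{Pe},
\[
\|K\|_\infty^2\le\sqrt2g,\quad\|\Upsilon_2+K\Upsilon_1\|_\infty\le g+O(r^{-2}).
\]
Hence $\beta(K)\le\rho'$ for large $r$. By Proposition~\ref{pro1}(b), Lemma~\ref{lem3} applies to the Taylor coefficients of $K$. \hfill$\Box$
\end{pf}

\subsection{An algorithm which nearly attains the lower bound}

The following algorithm applies the Frank--Wolfe iteration \cite{Jag} to a smoothed largest eigenvalue. A logarithmic iteration count for such schemes is familiar from semidefinite programming \cite{AK}. What must be checked here is the number of matrix operations per iteration.

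Write the two constraints as $\Delta_1(K)\le0$ and $\Delta_2(K)\le0$, where
\[
\Delta_1=[K\ I]\Phi[K\ I]^\dagger-\gamma^2I,\quad\Delta_2=KK^\dagger-I.
\]
For equalization, $K=H_{11}$. For problem \eqref{beta}, $\gamma=1$ and $\Phi=\Upsilon\Upsilon^\dagger$ with $\Upsilon=\col(\Upsilon_1,\Upsilon_2)$.

\section*{Algorithm 1}
\begin{enumerate}
\item Fix a degree and a finite frequency grid. Let $\mathcal B$ be the set of polynomials $K(z)$ of at most this degree whose coefficient blocks are contractions.
\item Let $\Xi(K)$ be the block diagonal matrix of the values of $\Delta_1+c_0I$ and $\Delta_2+c_0I$ on the grid. Choose the constant $c_0$ so that $\Xi\ge I$ on $\mathcal B$. Put $f=(\tr\Xi^p)^{1/p}$, where $p$ is a power of two of order $\log\nu$.
\item Start from $K=0$ and repeat $O(p)$ times the update $K\leftarrow K+\alpha(V-K)$. Here $V\in\mathcal B$ nearly minimizes the linearization of $f$ at $K$, and $\alpha$ is a small multiple of $1/p$.
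\item Scale $K$ down slightly to make it a strict contraction.
\end{enumerate}

\begin{theorem}\label{th3}
Fix $\kappa$, $\gamma>0$ and $\rho>1$. Algorithm~1 can be implemented by a method of length $O(\log\nu\log\log\nu)$. For every $\kappa$-bounded passive channel with $\gamma_\circ\le\gamma$, it returns a strict contraction $H_{11}$ with $\mathcal E(H_{11})\le\rho\gamma^2$. For every $\kappa$-bounded two-disk problem with $\beta_\circ\le1$, it returns $K$ with $\beta(K)\le\rho$.
\end{theorem}
\begin{pf}
Fix a small tolerance $\epsilon_1$. By assumption, some stable contraction satisfies $\Delta_1\le\epsilon_1I$. The function $\Phi$ is bounded and Lipschitz on the unit circle, with constants depending only on $\kappa$. At each frequency, $\Delta_1$ and $\Delta_2$ are matrix convex in $K$. Hence a Fej\'er mean of this contraction, of degree depending only on $\kappa$ and $\epsilon_1$, lies in $\mathcal B$ and satisfies $\Delta_i\le2\epsilon_1I$. On $\mathcal B$, the $\Delta_i$ are uniformly Lipschitz in $z$, so a fixed grid determines their maxima within $\epsilon_1$.

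The matrix $\Xi$ is bounded on $\mathcal B$ and has dimension $O(\nu)$. Choose $p=\Theta(\log\nu)$ so that $\|\Xi\|\le f\le\|\Xi\|+\epsilon_1$. The function $f$ is convex. Along a segment in $\mathcal B$, H\"older's inequality for Schatten norms gives
\[
f''\le\|\Xi''\|_p+(p-1)\|\Xi'\|_p^2/f=O(p).
\]
Suppose that $V$ minimizes the linearization within $\epsilon_1$. Then the gap $h=f-\min_{\mathcal B}f$ obeys
\[
h_{\rm new}\le(1-\alpha)h+\alpha\epsilon_1+O(p\alpha^2).
\]
For $\alpha$ a sufficiently small multiple of $1/p$, we reach $h\le3\epsilon_1$ in $O(p)$ iterations. At that point $\Delta_i\le7\epsilon_1I$ at all frequencies. Dividing $K$ by $1+4\epsilon_1$ makes it a strict contraction and changes $\Delta_1$ by at most $C(\kappa)\epsilon_1$. A small enough $\epsilon_1$ gives the claimed accuracy.

It remains to count the steps in one iteration. The blocks of $f^{p-1}\nabla f$ take $O(1)$ steps to compute from $\Xi^{p-1}$, which takes $O(\log p)$ products. Since $1\le f=O(1)$, a bisection with $O(\log p)$ tests determines $f^{p-1}$ within a factor of $2$.

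Each block $Y$ of $\nabla f$ has trace norm $\|Y\|_1=O(1)$. The contraction
\[
V_Y=-Y(Y^\dagger Y+\sigma^2I)^{-1/2}
\]
satisfies $\tr(Y^\dagger V_Y)\le-\|Y\|_1+\nu\sigma$. So it suffices to take $\sigma$ a small multiple of $1/\nu$. The uncertainty in the scale of $Y$ only changes $\sigma$ by a factor of $2$.

The matrix $-V_Y$ is the top block of the polar factor of $N=\col(Y,\sigma I)$. The singular values of $N$ lie in a known interval $[s_1,s_2]$ with $s_2/s_1=O(\nu)$. Use the scaled Newton iteration \cite{BX}
\[
N\mapsto\tfrac12\big(\mu N+\mu^{-1}N(N^\dagger N)^{-1}\big),\quad\mu=(s_1s_2)^{-1/2}.
\]
It preserves the polar factor and moves the singular values into $[1,\sqrt{s_2/s_1}]$. Thus $O(\log\log\nu)$ iterations give any fixed accuracy, and a slight rescaling keeps $V$ in $\mathcal B$. \hfill$\Box$
\end{pf}

The remaining blocks of the equalizer are obtained from $H_{11}$ as in \cite{UJ2}. The degree of $H_{11}$ as a polynomial in $z$ does not depend on $\nu$. The constants in Theorem~\ref{th3} depend on $\kappa$, $\gamma$ and $\rho$, and we have not optimized them.

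\section{Illustrative example}\label{sec5}

The coupling in Lemma~\ref{lem3} depends on the method to be defeated. We now give an explicit coupling which defeats all equalizers with short-range connections, however they are designed. For comparison, optimal linear-quadratic gains on networks decay exponentially with distance under uniform regularity assumptions \cite{Shin}.

Let $N$ be a large prime. Place a node at each point of $\mathbb Z_N^2$, so that $\nu=N^2$. Define
\[
A_{aj}=\begin{bmatrix}4a&1-16aj\\1&-4j\end{bmatrix},\qquad\det A_{aj}=-1.
\]
Join each $x$ to its four lattice neighbours and to the points $(A_{aj}^T)^{\pm1}x$. This graph is of the type introduced by Margulis \cite{Mar}. Its degree is at most $D=4+2dk$. A matrix has \emph{range} $r$ if its entries vanish between nodes at distance greater than $r$.

Let $\Lambda\ge2$ bound the maximum row sum norms of the $A_{aj}$, their transposes and their inverses. Let $S_1,S_2$ be the lattice shifts, and let $(U_{aj}^\dagger\xi)(x)=\xi(A_{aj}^Tx)$. Put
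\[
W_{aj}=qU_{aj},\qquad q=\Big(\frac{I-S_1}2\Big)^l\Big(\frac{I-S_2}2\Big)^l,
\]
where $l$ is chosen so that $\cos^{2l}(\pi/(2\Lambda))\le1/k$. Each factor $(I-S_i)/2$ is a corner of a Mach--Zehnder interferometer between neighbouring nodes. Using these in place of the square roots in Lemma~\ref{lem5}, the channel of Proposition~\ref{pro2} becomes a network of identical nodes, wired along the graph.

\begin{proposition}\label{pro3}
Fix $d\ge2$ and $\epsilon'>0$. There is $c>0$ such that, for all large primes $N$, this channel has $\gamma_\circ^2\le1+\epsilon'$, while every contraction $H_{11}\in H_\infty$ whose blocks have range at most $c\log\nu$ has $\mathcal E(H_{11})\ge d-\epsilon'$.
\end{proposition}
\begin{pf}
By Proposition~\ref{pro2}, we need to show that the coupling is balanced and that contractions of this range form a $\delta$-invariant set.

\emph{Balance.} Write the wave vector of a plane wave as $(\pi,\pi)+v$, with $v\in[-\pi,\pi)^2$. Since $N$ is odd, $v\ne0$. The matrix $A_{aj}$ fixes $(\pi,\pi)$ modulo $2\pi$. So $U_{aj}^\dagger$ maps $v$ to $v'=A_{aj}v$ whenever $\|v\|_\infty<\pi/\Lambda$. Let $\Pi$ project onto these waves. Since $q$ acts with modulus $|\cos(v_1/2)\cos(v_2/2)|^l$, we have $\|q(I-\Pi)\|^2\le1/k$.

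Let $Q_j$ project onto the waves in the cone $|v_1-4jv_2|\le|v_2|$. The cones meet only at the origin. The identities
\[
v_2'=v_1-4jv_2,\qquad v_1'-4av_2'=v_2
\]
show that $A_{aj}$ maps the complement of cone $j$ into cone $a$. Hence Lemma~\ref{lem2} applies with
\[
E_{aj}=U_{aj}^\dagger\Pi(I-Q_j)q^\dagger,\qquad Z_j=Q_j+I/k.
\]

\emph{Invariance.} Let $w=\lceil\sqrt N\rceil$. Let $\xi$ equal $(-1)^{x_1+x_2}/w$ on a $w\times w$ square and vanish elsewhere. Let $\Omega$ be the average of $\xi\xi^\dagger$ over all translations, and let $\phi$ be its state. Then $\Omega_{xy}=N^{-2}\psi(x-y)$, where, for $|n_i|<N/2$,
\[
\psi(n)=(-1)^{n_1+n_2}(1-|n_1|/w)_+(1-|n_2|/w)_+.
\]
Let $X$ be a contraction of range $r$. Then $X'=q^\dagger Xq$ has range $r'=r+4l$. Since $\|q\xi-\xi\|\le2l/\sqrt{2w}$, we have $|\phi(X')-\phi(X)|=O(N^{-1/4})$. With $A'=(A_{aj}^T)^{-1}$, the difference between $\phi(W_{aj}^\dagger XW_{aj})$ and $\phi(X')$ is at most
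\begin{equation}\label{sum}
N^{-2}\sum_{\operatorname{dist}(x,y)\le r'}|\psi(A'(x-y))-\psi(x-y)|.
\end{equation}
Each pair in this sum has the form $y=\Gamma x+n$, for one of at most $(D+1)^{r'}$ integer affine maps. The entries of $\Gamma$ and $n$ are at most $\Lambda^{r'}$ in modulus. Assume that $((D+1)\Lambda)^{r'}\le N^{1/4}$.

If $\Gamma=I$, then each summand is at most $4\Lambda^{r'+1}/w$, because $A'$ preserves the parity of $n_1+n_2$. If $\Gamma\ne I$, then $\Gamma-I$ is nonzero modulo $N$. One coordinate of $y-x$ is then uniformly distributed as $x$ varies. The summand is at most $2$, and it vanishes unless this coordinate is within $\Lambda w$ of zero. That happens for a fraction at most $(2\Lambda w+1)/N$ of the nodes.

Altogether, \eqref{sum} is
\[
O\big(((D+1)\Lambda)^{r'}N^{-1/2}\big)=O(N^{-1/4}).
\]
This proves \eqref{inv} for $r\le c\log\nu$, with $c$ small and $N$ large. \hfill$\Box$
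\end{pf}

\section{Conclusions}\label{sec6}

For the two-disk problem arising in coherent equalization, $\sqrt2$ is the exact threshold between bounded and logarithmic numbers of matrix operations. Stacking the constraints thus gives the best worst-case factor available to any formula of bounded length, built from exact matrix arithmetic or from uniformly well-conditioned Riccati equations. When the second constraint is passivity and must hold exactly, no such formula guarantees any constant factor over all channels. A logarithmic number of first-order iterations is enough to reach any fixed accuracy.

These are worst-case statements, and the hard channels are specially constructed, with a large bound $\kappa$. They do not conflict with the good numerical performance reported in \cite{UX}. Three questions remain open: the exact threshold for a single signal intensity, which we have only shown to be at least $4/3$; whether the condition number can be removed from \eqref{LB2}; and whether the factor $\log\log\nu$ in Theorem~\ref{th3} is necessary.

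\end{document}
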